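\documentclass[letterpaper, 10 pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Not}{Notation}
\newtheorem{Assumption}{Assumption}
\newtheorem{Ex}{Example}

\title{\LARGE \bf Convergence Analysis of Policy Iteration without the Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Policy iteration for deterministic nonlinear systems with an undiscounted infinite-horizon cost is considered. Its monotone convergence from an admissible policy to the optimal value function is derived from a single inequality. The proof uses no Bellman equation, no optimal or limit policy, and no stability analysis. It needs only that nearly optimal trajectories pass close to the origin once. Uniqueness for the Bellman equation then follows as a corollary. Under detectability, uniform convergence is obtained by taking an average, in place of the Lyapunov analysis used previously. Finally, the argument is applied to multi-step look-ahead.
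\end{abstract}

\section{Introduction}
This note revisits the convergence of policy iteration (PI), \cite{Howard}, a basic algorithm of adaptive dynamic programming (ADP). The result in question is the main theorem of Heydari, \cite[Theorem 2]{Heydari}: starting from an admissible policy, the value functions generated by PI decrease to the optimal one.

The closest existing proofs rely on a separate result about the optimal solution. In \cite{Heydari}, and in Bertsekas \cite[Propositions 1 and 3]{Bertsekas}, the limit of the iterates is shown to solve the Bellman equation and is identified through a uniqueness theorem. The most direct route appears to be that of Granzotto et al., \cite[Theorem 2 and Proposition 1]{Granzotto}. They assume that optimal controls exist and bound the error at iteration $i$ by the initial error at the $i$th state of an optimal trajectory. A stability theorem for the optimal closed loop then sends this bound to zero.

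The proof given here, which consists of Lemma \ref{Lem_Key} and Theorem \ref{Thm_Conv}, needs none of these results. It compares the iterates with an \emph{arbitrary} trajectory, stopped at an \emph{arbitrary} time $k\le i$. One state near the origin is then enough, and it does not matter whether the trajectory stays there.

The simplification lies in what is removed, and the remaining steps are classical. Lemma \ref{Lem_Key} is the policy improvement inequality, see \cite[Eq.~(19)]{Bertsekas}, and it is proved as one bounds the cost of a receding horizon controller, \cite{GruneRantzer}. Chaining such inequalities along a trajectory is standard for value iteration, \cite[Proposition 2]{Bertsekas}, \cite[Proposition 3.4]{BertsekasStable}, which is known to bound PI from above, \cite{Puterman}. Cutting a trajectory near the origin occurs in \cite[Proposition 5]{Bertsekas}. If a stabilizing optimal policy is granted and only pointwise convergence is sought, the saving over the error bound of \cite{Granzotto} is modest. Otherwise their proof includes the stability theorem, which Section \ref{Sec_Uniform} replaces with one displayed inequality.

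One qualification is needed. The analysis in \cite{Heydari} rests on the premise that the optimal policy is admissible, which is inferred there informally from an invariance condition. The theorem is proved below under a weaker premise. Section \ref{Sec_Assumption} derives this premise from the invariance condition under mild regularity. It also shows that, for discontinuous dynamics, the invariance condition alone does not imply the theorem.

\section{Problem Formulation}
Let $\Omega\subset\mathbb{R}^n$ contain the origin, and consider
\begin{equation}
x_{k+1}=f(x_k,u_k),\quad u_k\in\mathcal{U}(x_k),\quad k\in\mathbb{N}=\{0,1,\dots\}. \label{Dynamics}
\end{equation}
For $x\in\Omega$, the set $\mathcal{U}(x)$ is a nonempty subset of the control space $\mathcal{U}\subset\mathbb{R}^m$, and $f(x,u)\in\Omega$ for all $u\in\mathcal{U}(x)$.\footnote{Invariance of $\Omega$ under the policies involved is implicit in \cite{Heydari}, where inequalities stated on $\Omega$ are evaluated at successor states. Given this invariance, discarding the controls that leave $\Omega$ changes neither the iterates nor the optimal value. The choice $\Omega=\mathbb{R}^n$ is also allowed here.} A \textit{trajectory} is a sequence of states and controls satisfying (\ref{Dynamics}) with $x_0\in\Omega$. Given a \textit{utility function} $U:\Omega\times\mathcal{U}\to\mathbb{R}_+=[0,\infty)$, its cost is
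\begin{equation}
J=\sum_{k=0}^\infty U(x_k,u_k)\in[0,\infty]. \label{Cost}
\end{equation}
The \textit{optimal value} $V^*(x)$ is the infimum of $J$ over the trajectories starting at $x$. No continuity or definiteness is required of $f$ or $U$, and $\Omega$ need not be compact.

\begin{Not}
A policy $h$ selects $h(x)\in\mathcal{U}(x)$ at each $x\in\Omega$. The states it generates from $x_0$ are written $x_k^h$, and the cost of this trajectory is written $V_h(x_0)$. The policy is optimal if $V_h=V^*$.
\end{Not}

\begin{Def}
As in \cite{Heydari}, a policy $h$ is admissible if $x_k^h\to0$ for every $x_0\in\Omega$, and $V_h\le\bar V$ on $\Omega$ for some continuous $\bar V:\mathbb{R}^n\to\mathbb{R}_+$ with $\bar V(0)=0$. The admissible policies form the set $\mathcal{H}$.
\end{Def}

\begin{Assumption}\label{Assum_Adm}
The initial policy $h^0$ is admissible, with upper bound $\bar V$.
\end{Assumption}

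\begin{Assumption}\label{Assum_Visit}
For every $x_0\in\Omega$ and $\epsilon>0$, some trajectory from $x_0$ has $J\le V^*(x_0)+\epsilon$ and $\|x_k\|\le\epsilon$ for at least one $k$.
\end{Assumption}

The premise of \cite{Heydari}, that an optimal policy $h^*$ belongs to $\mathcal{H}$, implies Assumption \ref{Assum_Visit}, because the trajectory of $h^*$ serves for every $\epsilon$.

\section{ADP-based Solution}
At iteration $i\in\mathbb{N}$, PI evaluates the current policy by setting $V^i:=V_{h^i}$. Separating the first term of (\ref{Cost}) gives the \textit{policy evaluation equation}
\begin{equation}
V^i(x)=U\big(x,h^i(x)\big)+V^i\Big(f\big(x,h^i(x)\big)\Big),\quad\forall x\in\Omega. \label{Eval}
\end{equation}
The next policy is obtained from the \textit{policy update equation}
\begin{equation}
h^{i+1}(x)\in\argmin_{u\in\mathcal{U}(x)}\Big(U(x,u)+V^i\big(f(x,u)\big)\Big),\quad\forall x\in\Omega. \label{Update}
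\end{equation}
As in \cite{Heydari} and \cite{Bertsekas}, these minima are taken to exist, since the algorithm is otherwise undefined. Ties may be broken arbitrarily.

\section{Convergence Analysis of Policy Iteration}
Monotonicity and optimality both come from the following lemma, through two choices of $u$.

\begin{Lem}\label{Lem_Key}
For every $i\in\mathbb{N}$,
\begin{equation}
V^{i+1}(x)\le U(x,u)+V^i\big(f(x,u)\big),\quad\forall x\in\Omega,\ \forall u\in\mathcal{U}(x). \label{Key}
\end{equation}
\end{Lem}
\textit{Proof}: Let $h=h^{i+1}$, and let $M(x)\ge0$ be the minimum value in (\ref{Update}). By (\ref{Eval}), $M\le V^i$. Hence,
\begin{equation}
M(x_k^h)=U\big(x_k^h,h(x_k^h)\big)+V^i(x_{k+1}^h)\ge U\big(x_k^h,h(x_k^h)\big)+M(x_{k+1}^h),\quad\forall k\in\mathbb{N}. \label{Descent}
\end{equation}
Thus $M(x_0)$ bounds every partial sum of the series $V_h(x_0)$. This gives $V^{i+1}\le M$, which is (\ref{Key}).
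\qed

\vspace{10pt}
In words, the lemma trades one iteration of PI for one step with a freely chosen control.

\begin{Thm}\label{Thm_Conv}
Under Assumptions \ref{Assum_Adm} and \ref{Assum_Visit}, the sequence $V^i(x)$ is non-increasing and converges to $V^*(x)$ at every $x\in\Omega$.
\end{Thm}
\textit{Proof}: Taking $u=h^i(x)$ in (\ref{Key}) gives $V^{i+1}\le V^i$. Taking instead the successive controls of any trajectory gives, for all $i\ge k$,
\begin{equation}
V^*(x_0)\le V^i(x_0)\le V^k(x_0)\le\sum_{j=0}^{k-1}U(x_j,u_j)+V^0(x_k)\le J+V^0(x_k). \label{Chain}
\end{equation}
For the trajectory and the time $k$ of Assumption \ref{Assum_Visit}, the right hand side is at most $V^*(x_0)+\epsilon+\max_{\|y\|\le\epsilon}\bar V(y)$, which tends to $V^*(x_0)$ as $\epsilon\to0$.
\qed

\vspace{10pt}
The proof of the main theorem is now complete. The facts about the Bellman equation
\begin{equation}
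V(x)=\inf_{u\in\mathcal{U}(x)}\Big(U(x,u)+V\big(f(x,u)\big)\Big),\quad\forall x\in\Omega, \label{Bellman}
\end{equation}
which precede the convergence theorem in \cite{Heydari}, can be deduced from it.

\begin{Thm}\label{Thm_Bellman}
Under Assumptions \ref{Assum_Adm} and \ref{Assum_Visit}: (a) $V^*$ solves (\ref{Bellman}); (b) every policy attaining the infimum in (\ref{Bellman}) for $V=V^*$ is optimal; (c) if $h\in\mathcal{H}$ and $V_h$ solves (\ref{Bellman}), then $V_h=V^*$.
\end{Thm}
\textit{Proof}: (a) By (\ref{Key}) and (\ref{Eval}), $V^{i+1}(x)\le\inf_u\big(U(x,u)+V^i(f(x,u))\big)\le V^i(x)$. Take the infimum over $i$ and exchange the two infima. (b) Such a policy satisfies $V^*(x_k^h)=U(x_k^h,h(x_k^h))+V^*(x_{k+1}^h)$, and summation gives $V_h\le V^*$. (c) The constant sequence $h^i=h$ satisfies (\ref{Update}), so Theorem \ref{Thm_Conv} applies to it.
\qed

\vspace{10pt}
Part (c) is \cite[Theorem 1]{Heydari}, in the class of solutions treated in its proof. Some restriction is necessary, since adding a constant to a solution gives another one. Part (b) covers the limit policy of \cite{Heydari}, which is a minimizer for the limit value function. The controls $h^i(x)$ themselves need not converge, because ties can be broken differently at each iteration.

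\section{Analysis of the Assumptions}\label{Sec_Assumption}
Assumption \ref{Assum_Visit} cannot be weakened when the iterates are stabilizing. Indeed, if they are and $V^i\to V^*$, then their own trajectories verify it.

The invariance condition of \cite[Assumption 2]{Heydari} requires that the invariant set of $f(\cdot,0)$ meet the zero set of $U(\cdot,0)$ only at the origin. Let $0\in\mathcal{U}$ and $Z:=\{z\in\Omega: z\ne0,\ U(z,0)=0\}$. The condition implies that
\begin{equation}
\text{no nonempty set } L\subset Z \text{ satisfies } f(L,0)=L. \label{Invariance}
\end{equation}
The next lemma passes from (\ref{Invariance}) to Assumption \ref{Assum_Visit} by the limit set argument of LaSalle, \cite{LaSalle}.

\begin{Lem}\label{Lem_LaSalle}
Let $\Omega$ be compact. Let $U$ be lower semicontinuous and, for each $\delta>0$, bounded away from zero on $\{(x,u)\in\Omega\times\mathcal{U}:\|u\|\ge\delta\}$. Let $f$ be continuous at the points of $Z\times\{0\}$. Then Assumption \ref{Assum_Adm} and (\ref{Invariance}) imply Assumption \ref{Assum_Visit}.
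\end{Lem}
\textit{Proof}: Since $V^*\le\bar V<\infty$, it suffices to show that the origin is a cluster point of the states of every trajectory with finite cost. On such a trajectory $U(x_k,u_k)\to0$, and hence $u_k\to0$. Let $L\neq\emptyset$ be the set of cluster points of $(x_k)$, and suppose that $0\notin L$. Then $L\subset Z$ by lower semicontinuity. If $x_{k_j}\to z\in L$, then $x_{k_j+1}\to f(z,0)$, so $f(z,0)\in L$. Moreover, any cluster point $y$ of $(x_{k_j-1})$ lies in $L$ and satisfies $f(y,0)=z$. Thus $f(L,0)=L$, contrary to (\ref{Invariance}).
\qed

\vspace{10pt}
If $U(\cdot,0)$ is positive definite, then $Z$ is empty and the lemma places no restriction on $f$. In general, the continuity requirement cannot be dropped.

\begin{Ex}\normalfont
Let $\Omega=[0,2]$, $\mathcal{U}(x)=\{0,1\}$, $q(x)=\min\{|x|,|x-1|\}$, and
$$
U(x,u)=q(x)+2u^2,\qquad f(x,1)=0,\qquad
f(x,0)=\begin{cases}x/2,&x\le1,\\ (x+1)/2,&x>1.\end{cases}
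$$
The zeros of $U(\cdot,0)$ are $0$ and $1$. The point $1$ has no preimage under $f(\cdot,0)$, and its image is not a zero, so the invariance condition holds.

Take $h^0=0$ on $[0,1]$ and $h^0=1$ on $(1,2]$. Then $V^0(x)=q(x)+x$ on $[0,1]$ and $V^0(x)=x+1$ on $(1,2]$, and $h^0$ is admissible with $\bar V(x)=2|x|$. In (\ref{Update}), the control other than $h^0(x)$ has the value $q(x)+2$ on $[0,1]$ and $(3x+1)/2$ on $(1,2]$. Both exceed $V^0(x)$, so $h^i=h^0$ for all $i$. However, applying $u=0$ forever from $x\in(1,2]$ costs $2(x-1)<V^0(x)$. Hence PI does not converge to $V^*$.
\end{Ex}

\section{Uniform Convergence Analysis of Policy Iteration}\label{Sec_Uniform}
In \cite{Granzotto}, the stability of the optimal closed loop is derived from a detectability inequality, by a Lyapunov construction with a series of auxiliary comparison functions. Since (\ref{Chain}) holds without Assumptions \ref{Assum_Adm} and \ref{Assum_Visit}, and for every $k\le i$, it is enough to find one small state among the first $i$. Averaging does this, as in the analysis of predictive control in \cite{Grimm}. Below, $\mathcal{K}_\infty$ is the set of increasing bijections of $\mathbb{R}_+$.

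\begin{Thm}\label{Thm_Uniform}
In place of Assumptions \ref{Assum_Adm} and \ref{Assum_Visit}, suppose that there are $\sigma,S:\Omega\to\mathbb{R}_+$ and $\alpha,\gamma,\chi\in\mathcal{K}_\infty$ such that $V^0\le\gamma\circ\sigma$ and
\begin{equation}
\alpha\big(\sigma(x)\big)\le S(x)-S\big(f(x,u)\big)+\chi\big(U(x,u)\big),\quad\forall x\in\Omega,\ \forall u\in\mathcal{U}(x). \label{Detect}
\end{equation}
If $V^0(x_0)\le c$ and $S(x_0)\le c$, then for all $i\ge1$,
$$
0\le V^i(x_0)-V^*(x_0)\le\gamma\big(\alpha^{-1}(r_i)\big),\qquad r_i:=\frac{c}{i}+\chi\Big(\frac1{\sqrt i}\Big)+\frac{c\,\chi(c)}{\sqrt i}.
$$
\end{Thm}
\textit{Proof}: Take any trajectory from $x_0$ with $J\le c$. None of its stage costs exceeds $c$, and at most $c\sqrt i$ of them exceed $1/\sqrt i$. Summing (\ref{Detect}) gives
$$
\sum_{k=0}^{i-1}\alpha\big(\sigma(x_k)\big)\le c+i\,\chi\big(1/\sqrt i\big)+c\sqrt i\,\chi(c)=i\,r_i.
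$$
Hence $\alpha(\sigma(x_k))\le r_i$ for some $k<i$, and (\ref{Chain}) gives $V^i(x_0)\le J+\gamma(\alpha^{-1}(r_i))$. The trajectory of $h^0$ has $J\le c$, so the infimum of $J$ over the trajectories considered is $V^*(x_0)$.
\qed

\vspace{10pt}
Standing Assumptions 2 and 3 of \cite{Granzotto} imply these hypotheses, and they bound $V^0$ and $S$ on each sublevel set of $\sigma$. As $r_i\to0$, the convergence is uniform on these sets. This recovers \cite[Proposition 1]{Granzotto} without assuming that optimal controls exist. The longer analysis in \cite{Granzotto} also yields robust stability and, under further conditions, exponential rates, which are not claimed here.

\section{Value Iteration and Multi-step Look-ahead Policy Iteration}
Two further results of \cite{Heydari} follow in the same way. First, let $W^0=V^0$ and let $W^{i+1}(x)=\inf_u\big(U(x,u)+W^i(f(x,u))\big)$ be the value iterates. Induction with (\ref{Key}) gives $V^*\le V^i\le W^i$, which is the comparison in \cite[Theorem 4]{Heydari}.

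Second, in the $\ell$-step look-ahead scheme of \cite[Theorem 5]{Heydari}, with $\ell\ge1$, the update (\ref{Update}) is replaced by the requirement that $h^{i+1}\in\mathcal{H}$ minimize
\begin{equation}
\sum_{k=0}^{\ell-1}U\big(x_k^h,h(x_k^h)\big)+V^i(x_\ell^h) \label{MLPI}
\end{equation}
over $h\in\mathcal{H}$, for every $x_0\in\Omega$. As there, such minimizers are taken to exist.

\begin{Thm}\label{Thm_MLPI}
If $h^0$ and an optimal policy $h^*$ are admissible, then the value functions of the $\ell$-step look-ahead scheme converge monotonically to $V^*$ on $\Omega$.
\end{Thm}
\textit{Proof}: Let $M(x_0)$ be the minimum of (\ref{MLPI}). The choice $h=h^i$ shows that $M\le V^i$. Hence (\ref{Descent}) holds with blocks of $\ell$ steps in place of single steps, and $V^{i+1}\le M\le V^i$. In particular, $V^{i+1}(x_0)$ is at most the value of (\ref{MLPI}) at $h=h^*$. Chaining this bound along the trajectory of $h^*$ gives $V^*(x_0)\le V^i(x_0)\le V^*(x_0)+\bar V(x_{i\ell}^{h^*})$, and the last term tends to zero.
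\qed

\section{Conclusions}
The monotone convergence of policy iteration to the optimal value function was derived from the policy improvement inequality and a single visit of a nearly optimal trajectory to a neighborhood of the origin. Uniqueness for the Bellman equation was obtained as a consequence, and no stability theorem was needed for either pointwise or uniform convergence.

\end{document}
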